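# Off-Policy Learning with Complex Emphatic Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

The off-policy policy gradient weights each state by an emphatic weighting. The usual estimate of this weighting multiplies importance sampling ratios. It can have infinite variance, and it does not exist for deterministic policies with continuous actions. We give a replacement for these ratios and prove that it attains the optimal exponent. The result covers every target and behaviour policy, and every restriction on how transitions depend on actions that is closed under mixing and post-processing. The minimax error from $n$ trajectories is $n^{-\alpha^*/2+o(1)}$, where $\alpha^*$ is the point at which $\gamma\Lambda(\alpha)$ crosses one, and $\Lambda$ is a complex interpolation norm of the one-step target policy. A single complex-valued emphatic trace attains this exponent. For deterministic policies in smooth environments, we obtain a polynomial rate at every discount, whereas no product of real ratios achieves one. We also determine the exact error exponent for long undiscounted episodes.

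## 1. Introduction

Off-policy policy gradient methods improve a target policy using the experience of a different behaviour policy. Imani et al. (2018) and Graves et al. (2023) showed that the correct gradient weights states by the *emphatic weighting* of Sutton et al. (2016). Their theorem covers deterministic policies, and they demonstrate that Deterministic Policy Gradient (Silver et al., 2014) can fail because it omits this weighting. They left its estimation for deterministic policies open, and concluded from their continuous-action experiments that importance sampling ratios would have to be replaced.

One response is to learn the weighting with a function approximator (Zhang et al., 2020; van der Laan and Kallus, 2026). The guarantee then depends on how well the approximator represents the weighting. This is a serious limitation under state aliasing, where the weighting matters precisely because it differs between states that look alike.

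Another response is to smooth the target policy with a kernel (Kallus and Zhou, 2018). Kallus and Uehara (2020) analyzed this approach at a fixed horizon. Their cumulative-ratio estimators have an exponent that deteriorates with the horizon. They avoid this deterioration by using sufficiently accurate estimates of marginal ratios and action-values.

Much more is known when a ratio exists. Large weights can be truncated (Ionides, 2008), the sample size needed by importance sampling is governed by a KL divergence (Chatterjee and Diaconis, 2018), and minimax rates under partial observability are known in terms of overlap and mixing (Hu and Wager, 2023). These results do not use the fact that similar actions have similar effects. To our knowledge, the value of that fact over a long horizon has not been determined.

In this work, we determine it exactly, at the level of exponents. We embed the target policy in an analytic family of complex-valued policies, indexed by a strip in the complex plane. On one edge of the strip the family has square-integrable ratios, so its value can be estimated. On the other edge its value is merely bounded. Analytic continuation recovers the target's value in between. A duality argument shows that whenever no good family exists, there is an environment on which every estimator fails.

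**Remark on Contributions:**

1. We give a one-step formula for the minimax exponent of off-policy value and gradient estimation (Theorem 3), and for the error exponent in long episodes (Theorem 4).
2. We give an incremental trace that attains these exponents, with no model of the values or of the weighting (Theorem 5).
3. We resolve the deterministic case. Products of real ratios need super-polynomially many samples (Proposition 9), while an explicit complex ratio needs polynomially many (Theorem 10).

The tools have a long history. The continuation device is due to Carleman (1926), and the duality theorem to Calderón (1964). Relating linear estimation to a modulus of continuity follows Donoho and Liu (1991). Complex analysis plays a related role in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Our explicit ratio telescopes kernels across scales, as sparse grids do (Smolyak, 1963).

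## 2. Problem Formulation

We consider a Markov decision process with measurable state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, and constant discount $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and have conditional mean $r(s,a)$.

Policies depend on the state through a feature $X_t=x(S_t)$, which may alias states arbitrarily. There are finitely many features, but no bound depends on their number. At feature $x$, the behaviour and target policies are known probability measures $\mu_x$ and $\pi_x$ on $\mathcal A$. We do not assume that $\pi_x$ has a density with respect to $\mu_x$.

We write $\nu g$ for a measure or linear functional $\nu$ applied to a function $g$. We write $Ph(s,a)=\int h(s')P(ds'|s,a)$ and $P_\pi h(s)=\pi_{x(s)}Ph(s,\cdot)$.

The interest $I_t\ge0$ is a known function of $t$ and $X_t$, normalized so that $\sum_t\max I_t\le1$. Let $\iota=\sum_t\mathbb E_\mu[I_t\mathbf 1\{S_t\in\cdot\}]$. The weighted-excursions objective and the emphatic weighting are
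$$J=\int v_\pi\,d\iota,\qquad m=\sum_{k\ge0}\gamma^k\,\iota P_\pi^k .$$
The episodic objective corresponds to $I_t=\mathbf 1\{t=0\}$.

We next describe what is known about the effect of actions. A *channel* is a Markov kernel $Q$ from $\mathcal A$ to a finite set. Let $\mathcal K$ be any nonempty family of channels that is closed under convex combinations and under post-processing of the output by a stochastic matrix. Examples are all channels, all channels with a given Lipschitz constant in total variation, and all channels that see the action through a fixed noisy actuator.

A *response* is a function $a\mapsto\sum_uQ(u|a)h(u)$, where $Q\in\mathcal K$ and $h$ is complex with $|h|\le1$. Let $B$ be the uniform closure of the set of responses. This set is convex, contains the constant $1$, and is closed under conjugation and under multiplication by scalars of modulus at most one.

**Definition 1 (Regular Environment).** An environment is *$\mathcal K$-regular* if, at every state $s$, we have $r(s,\cdot)\in B$, and every finite measurable partition of $\mathcal S$ turns $P(\cdot|s,\cdot)$ into a channel in $\mathcal K$.

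Approximation by simple functions gives $Ph(s,\cdot)\in B$ for every measurable complex $h$ with $|h|\le1$.

For a linear functional on the span of $B$, define
$$\|\nu\|_{\mathcal K}=\sup_{g\in B}|\nu g|.$$
Every probability measure has norm one.

When discussing gradients, we let $\pi$ depend on a scalar parameter $\theta$ and assume that each $\pi_x$ is differentiable in this norm. A dot denotes the derivative. Then $P_\pi$ is differentiable in operator norm, so the series for $J$ can be differentiated term by term. Vector parameters are handled one coordinate at a time.

## 3. A Replacement for the Importance Sampling Ratio

This section defines the one-step object that replaces the ratio, and states the two main theorems.

### 3.1 Bridges

Fix a feature and omit it from the notation. We call $\rho\in L_2(\mu)$ a *density* of $\nu$ if $\nu g=\int\rho g\,d\mu$ for all $g\in B$. Let $E_1$ be the space of functionals that have a density, and let $\|\nu\|_\mu$ be the least $L_2$ norm of a density. Then $E_1$ is a Hilbert space, and $\|\nu\|_{\mathcal K}\le\|\nu\|_\mu$. Let $E_0$ be the closure of $E_1$ under $\|\cdot\|_{\mathcal K}$.

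A map from the strip $0\le\operatorname{Re}z\le1$ into a Banach space is *admissible* if it is bounded, continuous, and analytic in the interior.

**Definition 2 (Bridge).** A *bridge to $\nu$ at level $\alpha\in(0,1)$* is an admissible map $z\mapsto\nu_z\in E_0$ such that $\nu_\alpha=\nu$, and $y\mapsto\nu_{1+\mathrm iy}$ is bounded and continuous in $E_1$. Its *size* is
$$\max\Big\{\sup_y\|\nu_{\mathrm iy}\|_{\mathcal K},\ \sup_y\|\nu_{1+\mathrm iy}\|_\mu\Big\}.$$
Let $\Lambda_x(\alpha)$ be the infimum of the sizes of bridges to $\pi_x$, or infinity if there are none. Let $\Lambda(\alpha)=\max_x\Lambda_x(\alpha)$.

Thus $\Lambda_x(\alpha)$ is the norm of $\pi_x$ in Calderón's complex interpolation space $[E_0,E_1]_\alpha$. By the three-lines theorem, the size bounds $\|\nu_z\|_{\mathcal K}$ throughout the strip. In particular, $\Lambda\ge1$.

### 3.2 The Exact Rate of Off-Policy Estimation

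Let $\mathcal R_n=\inf_{\hat J}\sup\mathbb E|\hat J-J|$ for the episodic objective. The supremum is over $\mathcal K$-regular environments, and the estimator receives $n$ independent behaviour trajectories. Our upper bounds use only features, actions and rewards. Our lower bounds hold even if the states are also visible.

**Theorem 3 (Minimax Exponent).** *Let*
$$\alpha^*=\sup\{\alpha\in(0,1):\gamma\Lambda(\alpha)<1\},$$
*with $\alpha^*=0$ if the set is empty. Then*
$$\lim_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}=\frac{\alpha^*}{2}.$$
*The same limit holds for estimating $\dot J$, provided that some $\dot\pi_x$ is nonzero and every $\dot\pi_x$ has a bridge at each level below $\alpha^*$.*

For the second theorem, let $\mathcal R_{n,H}$ be the minimax error for the expected undiscounted sum of the first $H$ rewards.

**Theorem 4 (Error Exponent for Long Episodes).** *Fix $\zeta>0$ and let $n=\lceil e^{\zeta H}\rceil$. Then*
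$$\lim_{H\to\infty}\frac1H\log\frac1{\mathcal R_{n,H}}=\mathcal E(\zeta):=\max\Big\{0,\ \sup_{0<\alpha<1}\Big(\frac{\alpha\zeta}{2}-\log\Lambda(\alpha)\Big)\Big\}.$$

The error therefore decays exponentially in $H$ exactly when $\zeta$ exceeds
$$D=\inf_{0<\alpha<1}\frac2\alpha\log\Lambda(\alpha).$$
Section 4 proves the upper bounds, and Section 5 completes both proofs.

### 3.3 Connection to Importance Sampling

Suppose there is one feature and $\mathcal K$ contains every channel. Then $E_0=L_1(\mu)$ and $E_1=L_2(\mu)$, so $[E_0,E_1]_\alpha=L_p(\mu)$ with $1/p=1-\alpha/2$ (Bergh and Löfström, 1976, Theorem 5.1.1). Hence $\Lambda(\alpha)=\|\rho\|_p$ for the ordinary ratio $\rho=d\pi/d\mu$.

Theorem 3 then gives the exponent $1-1/p^*$, where $p^*$ is the supremum of $p\in[1,2]$ with $\mathbb E_\mu[(\gamma\rho)^p]<1$. If $\rho$ has a finite moment of order greater than one, then $D=\mathrm{KL}(\pi\|\mu)$. If the ratio does not exist, then $\alpha^*=0$.

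Restricting $\mathcal K$ weakens the norm on the left edge of the strip. This is what allows bridges to singular policies.

## 4. Estimating the Gradient with Complex Emphatic Weightings

We now turn a bridge into an algorithm. It runs the usual emphatic trace with a complex ratio, and multiplies the result by a random complex number drawn once per trajectory.

### 4.1 The Complex Emphatic Trace

Let $Z$ be the point at which planar Brownian motion started at $\alpha$ leaves the strip. Then $\Pr(\operatorname{Re}Z=1)=\alpha$, and the Poisson formula states that
$$V(\alpha)=\mathbb E\,V(Z)\qquad\text{for every admissible }V.\tag{1}$$
Let $Y$ have the law of $\operatorname{Im}Z$ given $\operatorname{Re}Z=1$.

Choose bridges $\nu^x_z$ to $\pi_x$ of size at most $\lambda$. For the gradient, also choose bridges $\dot\nu^x_z$ to $\dot\pi_x$ of size at most $\dot\lambda$, at the same level. These need not be derivatives of the first bridges.

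Draw $Y$ independently of the trajectory. Let $\rho_t$ and $\dot\rho_t$ be densities of $\nu^{X_t}_{1+\mathrm iY}$ and $\dot\nu^{X_t}_{1+\mathrm iY}$, evaluated at $A_t$. We use jointly measurable versions with $L_2$ norms at most $\lambda$ and $\dot\lambda$. Given $N\ge1$, set
$$c=\alpha N^{1-\alpha+\mathrm iY},\qquad F_t=I_t+\gamma\rho_{t-1}F_{t-1},\qquad M_t=\operatorname{Re}(cF_t),\qquad e_t=\gamma\rho_te_{t-1}+\dot\rho_tF_t,$$
with $F_{-1}=e_{-1}=0$.

**Theorem 5 (Complex Emphatic Trace).** *Suppose $\gamma\lambda<1$, and let $h:\mathcal S\to[-1,1]$ be measurable. In every $\mathcal K$-regular environment, each statistic below has bias at most $(1-\alpha)KN^{-\alpha}$ and $L_2$ norm at most $\alpha KN^{1-\alpha}$.*

| Target | Statistic | $K$ |
|---|---|---|
| $\int h\,dm$ | $\sum_tM_th(S_t)$ | $1/(1-\gamma\lambda)$ |
| $J$ | $\sum_t\operatorname{Re}(c\rho_tF_t)R_{t+1}$ | $\lambda/(1-\gamma\lambda)$ |
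| $\dot J$ | $\sum_t\operatorname{Re}(ce_t)R_{t+1}$ | $\dot\lambda/(1-\gamma\lambda)^2$ |

*With $N=\sqrt n$, the average over $n$ independent trajectories has root mean squared error at most $Kn^{-\alpha/2}$.*

**Proof.** For bounded measurable $f$, define
$$T_zf(s)=\nu_z^{x(s)}Pf(s,\cdot).$$
This function is measurable, because $\nu_z^x$ is a limit of functionals with densities. Regularity gives $\|T_zf\|_\infty\le\lambda\|f\|_\infty$. The map $z\mapsto T_z$ is admissible in operator norm, being a bounded linear image of the bridges, and $T_\alpha=P_\pi$. Therefore
$$V(z)=\sum_{k\ge0}\gamma^k\int T_z^kh\,d\iota$$
is admissible, is bounded by $K$, and satisfies $V(\alpha)=\int h\,dm$.

Given $Y$ and the history up to $S_t$, we have
$$\mathbb E[\rho_tf(S_{t+1})\mid\cdot\,]=T_{1+\mathrm iY}f(S_t),\qquad \mathbb E[|\rho_t|^2\mid\cdot\,]\le\lambda^2.\tag{2}$$
Unrolling the trace gives
$$\sum_tF_th(S_t)=\sum_t\sum_{k\ge0}I_t\,\gamma^k\rho_t\cdots\rho_{t+k-1}\,h(S_{t+k}).$$
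By (2) and Minkowski's inequality, this sum has conditional $L_2$ norm at most $K$ and conditional mean $V(1+\mathrm iY)$, given $Y$. Since $|c|=\alpha N^{1-\alpha}$, the bound on the $L_2$ norm follows.

Apply (1) to $N^{z-\alpha}V(z)$. The right edge contributes $\mathbb E[cV(1+\mathrm iY)]$, whose real part is the mean of the statistic. The left edge contributes at most $(1-\alpha)KN^{-\alpha}$ in modulus. This bounds the bias.

For the second row, replace $h(s)$ in the definition of $V$ by $\nu_z^{x(s)}r(s,\cdot)$, which is bounded by $\lambda$. On the sample side, replace $h(S_t)$ by $\rho_tR_{t+1}$.

For the third row, unrolling $e_t$ replaces each product of $k+1$ ratios in the second row by $k+1$ products, each with exactly one dotted factor. Define $V$ with the corresponding dotted bridges. The product rule gives $V(\alpha)=\dot J$. Both bounds hold with $K=\sum_k(k+1)(\gamma\lambda)^k\dot\lambda$.

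Finally, the error of the average is at most its bias plus $n^{-1/2}$ times the $L_2$ norm of one statistic. ∎

The first row says that $M_t$ estimates the emphatic weighting in total variation. Taking $h$ proportional to $\partial_\theta\pi(s)\,\partial_aq_\pi(s,\pi(s))$ gives the deterministic gradient of Graves et al. (2023, Theorem 3), whenever that function is bounded and supplied by a critic. The third row needs no critic.

### 4.2 A Single Stream and Policy Search

The trace also works on one continuing stream if we integrate over $Y$. Let $\bar M_t$ be the average of $M_t$ over $Y$.

**Proposition 6.** *Let $I_t=i(X_t)/n$ for $t<n$ and $I_t=0$ afterwards, where $0\le i\le1$. Let $N=\sqrt n$ and $u=\sum_k\gamma^kP_\pi^kh$. Under the conditions of Theorem 5,*
$$\Big\|\sum_t\bar M_th(S_t)-\frac1n\sum_{t<n}i(X_t)u(S_t)\Big\|_2\le\frac{n^{-\alpha/2}}{(1-\gamma\lambda)^2}.$$

**Proof.** Fix $Y$ and a lag $k$, and put
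$$\xi_t=i(X_t)\big[\rho_t\cdots\rho_{t+k-1}h(S_{t+k})-T^k_{1+\mathrm iY}h(S_t)\big].$$
By (2), $\|\xi_t\|_2\le\lambda^k$, and terms at least $k$ steps apart are orthogonal. Hence $\|n^{-1}\sum_{t<n}\xi_t\|_2\le(k+1)\lambda^k/\sqrt n$. Multiplying by $|c|\gamma^k$ and summing over $k$ gives at most $\alpha n^{-\alpha/2}/(1-\gamma\lambda)^2$.

The remaining error is bounded on each sample path by applying (1) to $N^{z-\alpha}\sum_{t,k}I_t\gamma^kT_z^kh(S_t)$. It is at most $(1-\alpha)n^{-\alpha/2}/(1-\gamma\lambda)$. ∎

No mixing assumption is needed. If the behaviour chain is ergodic, the comparison term converges to $\int h\,dm$ for the stationary interest $\iota=d_\mu i$.

Theorem 5 also gives a guarantee for control. Suppose every policy in a finite class $\Pi$ has bridges of size at most $\lambda<1/\gamma$ at level $\alpha$. Split the trajectories into $O(\log(|\Pi|/\delta))$ groups, estimate each value by the median of its group estimates, and select the largest. With probability $1-\delta$, the selected policy is within $O\big(K(\log(|\Pi|/\delta)/n)^{\alpha/2}\big)$ of the best in $\Pi$.

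### 4.3 Summary

A bridge of size less than $1/\gamma$ gives a trace with bounded variance. The level of the bridge determines how much accuracy is lost in continuing from the observable edge to the target policy.

## 5. Counterexamples for Every Estimator

We now show that no other method has a better exponent. We first express $\Lambda$ through functions of many actions, and then build environments from those functions.

### 5.1 From One Step to Many

Let $B_H$ be the convex hull of the products $g_0(a_0)\cdots g_{H-1}(a_{H-1})$ with $g_t\in B$. A *block* of length $H$ is a function $w\in B_H$ together with a feature sequence $x_0,\dots,x_{H-1}$. We write $\pi w$ for its mean under $\bigotimes_t\pi_{x_t}$, and $\|w\|_2$ for its norm under $\bigotimes_t\mu_{x_t}$.

Both $|\pi w|$ and $\|w\|_2$ are at most one. Both multiply when blocks are concatenated.

**Proposition 7.**

(a) *If $\Lambda(\alpha)<\infty$, then every block satisfies $|\pi w|\le\Lambda(\alpha)^H\|w\|_2^\alpha$.*

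(b) *Let $0<\alpha\le1$ and $\lambda\ge1$. If every block satisfies $|\pi w|\le\lambda^H\|w\|_2^\alpha$, then $\Lambda(s\alpha)\le\lambda^s$ for all $0<s<1$.*

The proof is in Appendix A. Part (b) is the central step, since it produces a one-step bridge from the absence of hard instances of any length.

Together, the two parts give $\Lambda(s\alpha)\le\Lambda(\alpha)^s$. Consequently, $\gamma\Lambda(\alpha)<1$ for every $\alpha<\alpha^*$.

### 5.2 Environments Built from Blocks

**Lemma 8.** *Let $w$ be a block of length $H$ with $8n\|w\|_2^2<1$. Every estimator has worst-case expected error at least $\frac12\gamma^H|\pi w|$ for $J$, and at least $\frac12\gamma^H|\frac{d}{d\theta}\pi w|$ for $\dot J$. The first bound also holds with $\gamma=1$ for undiscounted episodes of length at least $H$.*

**Proof.** The functionals $\pi_x$ are continuous on $B$ in the uniform norm. So are the $\dot\pi_x$, as uniform limits of difference quotients. By approximation, we may therefore assume that
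$$w=\sum_jp_j\prod_{t<H}\sum_uQ_{jt}(u|a_t)h_{jt}(u),$$
where $p$ is a probability vector, $Q_{jt}\in\mathcal K$ and $|h_{jt}|\le1$. Multiplying $w$ by a phase makes the quantity of interest real.

For $\sigma\in\{-1,0,1\}$, define the following environment. It starts by drawing $j\sim p$. At step $t$ it shows feature $x_t$, draws $U_t\sim Q_{jt}(\cdot|A_t)$, and stores $U_t$ in its state. After the last action it pays a reward $\pm1$ with mean $\sigma\operatorname{Re}\prod_th_{jt}(U_t)$ and enters a single absorbing state. All other rewards are zero.

Each transition is a post-processing of a channel in $\mathcal K$, and each mean reward is a response. The environment is therefore regular. Given the actions, its reward has mean $\sigma\operatorname{Re}w$, so $J=\sigma\gamma^{H-1}\operatorname{Re}\pi w$.

Suppose first that the states are hidden. The $\chi^2$ divergence of the data under $\sigma=\pm1$ from the data under $\sigma=0$ is at most
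$$(1+\|w\|_2^2)^n-1<1/4.$$
Each total variation distance is then less than $1/4$, so the distance between the cases $\sigma=1$ and $\sigma=-1$ is less than $1/2$. The expected errors in these two cases sum to at least half the difference between their targets. This gives both bounds.

To allow visible states, we use random relabelling, as in Foster et al. (2022) and Jia et al. (2024). Replace each non-absorbing state by $M$ copies, enter a uniformly chosen copy, and permute the labels at each time step by a hidden uniform permutation. Regularity and values are unchanged. With probability at least $1-Hn^2/M$, no copy is seen twice. On that event the labels are uniform among distinct labels, whatever the underlying states. For large $M$, the distance between the two mixtures is still less than $1/2$. ∎

### 5.3 Proofs of the Main Theorems

**Proof of Theorem 3.** For each $\alpha<\alpha^*$, Theorem 5 gives error $O(n^{-\alpha/2})$. If $\alpha^*=0$, it suffices that $J$ and $\dot J$ are bounded.

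For the lower bound, fix $\alpha\in(\alpha^*,1)$. Some block must satisfy
$$\gamma^H|\pi w|>\|w\|_2^\alpha.$$
Otherwise, Proposition 7(b) would give $\gamma\Lambda(s\alpha)\le\gamma^{1-s}<1$ for all $s<1$, contradicting $\alpha>\alpha^*$.

Define $\delta\in(0,1)$ by $\delta^\alpha=\gamma^H|\pi w|$, so that $\|w\|_2<\delta$. Let $k$ be the least integer with $8n\delta^{2k}<1$. Applying Lemma 8 to $k$ concatenated copies of $w$ gives
$$\mathcal R_n\ge\tfrac12\delta^{\alpha k}\ge\tfrac12\delta^\alpha(8n)^{-\alpha/2}\qquad\text{for every }n.$$
If $\alpha^*=1$, use the constant block $w=(9n)^{-1/2}$ instead.

For the gradient, choose $x$ and $g\in B$ with $\dot\pi_xg\ne0$. Prefix the block by one step with feature $x$ and factor $g_0=(g-\pi_xg)/2\in B$. This does not increase the norm. Since $\pi_xg_0=0$, the derivative of the new block's mean is $\frac12\dot\pi_xg$ times the old block's mean. Lemma 8 gives the same rate. ∎

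**Proof of Theorem 4.** Repeat the proof of Theorem 5 with $\gamma=1$ and sums stopped at $H$. This gives $\mathcal R_{n,H}\le H\lambda^Hn^{-\alpha/2}$ for every $\lambda>\Lambda(\alpha)$. Together with $\mathcal R_{n,H}\le H$, it proves the upper bound.

For the lower bound, let $\mathcal C$ be the closure of the set of pairs $(u,v)$ for which some block, of some length $k$, satisfies
$$\|w\|_2\le e^{-ku},\qquad|\pi w|\ge e^{-kv}.$$
Concatenation shows that $\mathcal C$ is convex. It contains $(0,0)$. It is closed under moving in the directions $(-1,0)$, $(0,1)$ and $(1,1)$, the last by scaling $w$ down.

Let $u_0=\zeta/2$ and $v_0>\mathcal E(\zeta)$, and suppose that $(u_0,v_0)\notin\mathcal C$. A separating line, constrained by the three directions above, gives $\alpha\in[0,1]$ and $\ell<\alpha u_0-v_0$ such that $\alpha u-v\le\ell$ on $\mathcal C$. Since $(0,0)\in\mathcal C$, we have $\ell\ge0$, and hence $\alpha>0$.

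Every block now satisfies $|\pi w|\le e^{k\ell}\|w\|_2^\alpha$. Proposition 7(b) gives $\mathcal E(\zeta)\ge s(\alpha u_0-\ell)$ for every $s<1$. This contradicts $v_0>\mathcal E(\zeta)$.

Thus $(u_0,v_0)\in\mathcal C$. For every $\epsilon>0$, some block therefore attains a pair with $u>u_0$ and $v<v_0+\epsilon$. Concatenate $\lfloor H/k\rfloor$ copies of it. For large $H$, Lemma 8 gives $\mathcal R_{n,H}\ge\frac12e^{-Hv}$. Let $\epsilon\downarrow0$ and $v_0\downarrow\mathcal E(\zeta)$. ∎

### 5.4 Summary

Below $\alpha^*$, a bridge supplies an estimator. Above $\alpha^*$, a block supplies two nearly indistinguishable environments with opposite values and opposite gradients.

## 6. Deterministic Policies in Smooth Environments

We now specialize to the case left open by Graves et al. (2023). Let $\mathcal A=\mathbb R^d$, and let $\pi_x$ be a point mass at $a_x$. Assume that $\mu_x$ has a Lebesgue density that is at most $c_2$ everywhere, and at least $c_1>0$ on the unit ball around $a_x$. Gaussian exploration noise satisfies this condition.

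Fix $\beta>0$ and $L\ge1$. Let $\mathcal K$ consist of the channels that, at each $a$, have a vector-valued polynomial $p_a$ of degree less than $\beta$ with
$$\|Q(\cdot|a')-p_a(a')\|_1\le(L|a'-a|)^\beta\qquad\text{for all }a'.\tag{3}$$
Continuously differentiable transition densities on compact state and action domains give $\beta=1$.

A real function $g$ with $|g|\le1$ that satisfies the scalar version of (3) is a response, through the channel with probabilities $(1\pm g)/2$. In the proofs we translate $a_x$ to the origin. We fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|a|\le1/e$ and zero for $|a|\ge1$.

### 6.1 A Counterexample for Smoothed Ratios

The natural repair of the emphatic trace substitutes a kernel for the missing ratio. The next result rules this out, even for signed kernels with bandwidths that depend on the time, the lag and the sample size.

**Proposition 9.** *Consider an estimator that averages*
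$$\sum_t\gamma^tR_{t+1}\prod_{k\le t}\rho_{tk}(X_k,A_k)$$
*over $n$ trajectories, for any fixed real square-integrable functions $\rho_{tk}$. Suppose its root mean squared error is at most $\epsilon$ in every regular environment. Then $n\ge\exp(c\log^2(1/\epsilon))$ for small $\epsilon$, where $c>0$ does not depend on the estimator or on $\epsilon$.*

**Proof.** Use a single feature. Let $\delta=\sqrt\epsilon$, and let $t$ be the largest integer with $\gamma^t\ge\delta$. Write $\nu_k$ for the functional with density $\rho_{tk}$. In the environments of Lemma 8, the bound on the bias gives
$$\Big|\prod_{k\le t}\nu_kg_k-\prod_{k\le t}\pi g_k\Big|\le\delta$$
for all real responses $g_k$. Taking every $g_k=1$ shows that $\prod_k\nu_k1\in[1/2,3/2]$.

Now replace one factor by $g(a)=2\delta\chi(a/h)$, where $h=C\delta^{1/\beta}$ and $C$ is large enough to make $g$ a response. Then $\pi g=2\delta$, so $|\nu_kg/\nu_k1|\ge2\delta/3$. Since $\|g\|_2=O(\delta^{1+d/(2\beta)})$, the Cauchy–Schwarz inequality gives
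$$\|\rho_{tk}\|_2\ge c'\delta^{-d/(2\beta)}|\nu_k1|.$$

Finally, consider the environment whose only reward is an independent fair sign at step $t$. The mean squared error there is $\gamma^{2t}\prod_k\|\rho_{tk}\|_2^2/n$. Therefore $n\ge\frac14(c'\delta^{-d/(2\beta)})^{2(t+1)}$, and $t$ is of order $\log(1/\epsilon)$. ∎

### 6.2 An Explicit Bridge

Let $b=\beta+d/2$ and $\alpha_\beta=\beta/b$. The classical exponent for estimating a smooth function at a point is $\alpha_\beta/2=\beta/(2\beta+d)$ (Stone, 1980).

**Theorem 10 (Deterministic Policies).** *There is a constant $C$, depending only on $\beta,d,c_1,c_2$, for which the following hold.*

(a) *For every $\gamma\in(0,1)$, we have $0<\alpha^*<\alpha_\beta$. Moreover, $\alpha^*\to\alpha_\beta$ as $\gamma\to0$, and $\alpha^*\to0$ as $\gamma\to1$.*

(b) *We have $|D-d\log L|\le C$. For $\gamma\ge1/2$,*
$$\Big|\frac{2\log(1/\gamma)}{\alpha^*}-d\log L\Big|\le C.$$

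(c) *Suppose $\beta>1$, each $a_x$ is differentiable in $\theta$, and some $\dot a_x\ne0$. The minimax exponent for the gradient is*
$$\min\Big\{\frac{\alpha^*}{2},\ \frac{\beta-1}{2\beta+d}\Big\}.$$

The proof is in Appendix B. The bridge behind part (b) is
$$\nu_z=e^{C_1\omega^2-C_3\omega}\sum_{j\ge0}\big(2e^{-jb\omega}-e^{-2jb\omega}\big)(\kappa_j-\kappa_{j-1}),\qquad\omega=z-\alpha.\tag{4}$$
Here $\kappa_j$ is a compactly supported kernel around $a_x$ with bandwidth $e^{-j}/L$, we set $\kappa_{-1}=0$, and the constants are chosen in Appendix B. At any action other than $a_x$, its density is a finite sum.

This bridge is measurable in $x$, and it is continuous in $z$ uniformly over $x$. These are the only properties for which Theorem 5 used a finite feature set. The estimator therefore also applies to continuous features.

### 6.3 Summary

The deterministic emphatic weighting can be estimated at a polynomial rate for every discount, although no positive discount retains the one-step exponent. For $\gamma\ge1/2$, accuracy $\epsilon$ takes
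$$(1/\epsilon)^{(d\log L+O(1))/\log(1/\gamma)}$$
trajectories as $\epsilon\to0$. This is the cost of a problem with about $L^d$ discrete actions. For discounts close to one, the gradient has the same exponent as the value, whereas in a one-step problem it is strictly harder.

## 7. Conclusion

We determined the minimax exponent of off-policy estimation when the only prior knowledge concerns how transitions depend on actions. The exponent is given by a complex interpolation norm of the one-step target policy. It reduces to a moment of the importance sampling ratio when nothing is known, and it remains positive for deterministic policies in smooth environments. The estimator that attains it is an emphatic trace with a complex ratio.

The results require a known behaviour policy and a known class $\mathcal K$, and the target policy is held fixed while a trace runs. We have no closed form for $\Lambda$ in general, and we have not tested the trace empirically. The lower bounds show that any better worst-case exponent requires additional assumptions, such as an accurate model of the values or of the weighting.

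## Appendix A. Proof of Proposition 7

### A.1 Part (a)

Take bridges of size at most $\lambda$, and let $\phi(z)=(\bigotimes_t\nu_z^{x_t})w$. This function is admissible. On the left edge, $|\phi|\le\lambda^H$, because $w$ is a convex combination of products of elements of $B$. On the right edge, $|\phi|\le\lambda^H\|w\|_2$ by Cauchy–Schwarz. The three-lines theorem gives $|\pi w|\le\lambda^H\|w\|_2^\alpha$. Let $\lambda\downarrow\Lambda(\alpha)$. ∎

### A.2 Part (b)

We use the following result (Calderón, 1964, Sections 9.5 and 12; for the duality, see also Bergh and Löfström, 1976, Corollary 4.5.2).

> Let $(A_0,A_1)$ be a compatible pair of complex Banach spaces, with $A_0\cap A_1$ dense in both and $A_1$ reflexive. For $0<\alpha<1$, the space $[A_0,A_1]_\alpha$ is reflexive, and its dual is $[A_0^*,A_1^*]_\alpha$ with equal norms.

The norm of $v$ in $[A_0,A_1]_\alpha$ is the infimum of $\max_j\sup_y\|f(j+\mathrm iy)\|_{A_j}$. It is taken over admissible maps $f$ into $A_0+A_1$ with $f(\alpha)=v$, whose values on edge $j$ are bounded and continuous in $A_j$. The usual requirement of decay at infinity does not change this norm, since $f$ can be multiplied by $e^{\epsilon(z-\alpha)^2}$.

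Because $|\pi w|\le1$, the hypothesis for $(\alpha,\lambda)$ implies the hypothesis for $(s\alpha,\lambda^s)$. It therefore suffices to assume $\alpha<1$ and prove $\Lambda_x(\alpha)\le\lambda$ for each $x$. Fix $x$, and use only blocks with that feature. Below, a bar denotes closure in $L_2$.

**Step 1: the policy belongs to $E_0$.** Let $\|\cdot\|_B$ be the gauge of $B$ on its span. For every $\epsilon>0$, the hypothesis with $H=1$ and Young's inequality give
$$|\pi g|\le\epsilon\|g\|_B+C_\epsilon\|g\|_2.$$
Extend the functional $(g,g)\mapsto\pi g$ to $\operatorname{span}(B)\times L_2(\mu)$ by the Hahn–Banach theorem. This writes $\pi$ as a functional of $\mathcal K$-norm at most $\epsilon$ plus an element of $E_1$. Hence $\pi\in E_0$.

**Step 2: extending the hypothesis.** Since $B_H-B_H\subset2B_H$, the hypothesis makes $w\mapsto\pi w$ uniformly continuous in $L_2$ on each multiple of $B_H$. It therefore extends linearly to the span of $\bar B_H$, with
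$$|\pi w|\le\lambda^Ht^{1-\alpha}\|w\|_2^\alpha\qquad\text{for }w\in t\bar B_H.\tag{5}$$
By continuity, $\pi(g^{\otimes H})=(\pi g)^H$ for $g$ in the span of $\bar B$.

**Step 3: a dual family.** Under the pairing $\int\rho g\,d\mu$, the dual $E_1^*$ is the closed span of $B$ in $L_2(\mu)$. By the bipolar theorem, $E_0^*$ is the span of $\bar B$, with unit ball $\bar B$. The pairing of $\pi\in E_0$ with $E_0^*$ agrees with the extension in Step 2, because both are $L_2$-continuous on $\bar B$ and they agree on $B$.

Suppose $\Lambda_x(\alpha)>\lambda'>\lambda$. By reflexivity, the closed ball of radius $\lambda'$ in $[E_0,E_1]_\alpha$ is weakly compact, and hence closed in $E_0$. It does not contain $\pi$. Separation gives $g\in E_0^*$ with $|\pi g|=\lambda'$ whose norm in $[E_0,E_1]_\alpha^*$ is less than one.

By duality, there is an admissible map $z\mapsto g_z\in L_2(\mu)$ with
$$g_\alpha=g,\qquad g_{\mathrm iy}\in\bar B,\qquad\|g_{1+\mathrm iy}\|_2\le1.$$
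Choose $t_0\ge1$ with $g\in t_0\bar B$.

**Step 4: tensor powers.** The map $G_z=g_z^{\otimes H}$ is admissible in $L_2(\mu^{\otimes H})$. It lies in $\bar B_H$ on the left edge and has norm at most one on the right edge. Apply (1) to $N^{\alpha-z}G_z$ and split the expectation between the two edges. This gives
$$g^{\otimes H}=U_N+W_N,\qquad U_N\in N^\alpha\bar B_H,\qquad\|W_N\|_2\le N^{\alpha-1}.$$
Let $q$ be the least nonnegative integer with $2^{q\alpha}\ge t_0^H$, so that $q=O(H)$. Then
$$g^{\otimes H}=U_1+\sum_{j=0}^{q-1}\big(U_{2^{j+1}}-U_{2^j}\big)+W_{2^q}.$$
Each of these $q+2$ terms lies in $3N^\alpha\bar B_H$ and has norm at most $2N^{\alpha-1}$, for a suitable $N$:

- For the first term, take $N=1$.
- For a middle term, take $N=2^j$ and note that the term equals $W_{2^j}-W_{2^{j+1}}$.
- For the last term, take $N=2^q$ and note that the term equals $g^{\otimes H}-U_{2^q}$.

By (5), applying $\pi$ to any one term gives at most $3\lambda^H$ in modulus. Therefore
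$$(\lambda')^H=|\pi(g^{\otimes H})|\le3(q+2)\lambda^H,$$
which is false for large $H$. ∎

## Appendix B. Proof of Theorem 10

Unless stated otherwise, constants depend only on $\beta,d,c_1,c_2$.

### B.1 Upper Bounds on $\Lambda$

Choose a bounded function $k$, supported in the unit ball, with $\int kp=p(0)$ for all polynomials $p$ of degree less than $\beta$. Such a function exists by Riesz representation on that finite-dimensional space. Put
$$h_j=e^{-j}/L,\qquad\kappa_jg=\int k(u)g(h_ju)\,du,\qquad\psi_j=\kappa_j-\kappa_{j-1}.$$
Condition (3) and the lower bound on the behaviour density give
$$\|\kappa_j-\pi\|_{\mathcal K}\le Ce^{-j\beta},\qquad\|\kappa_j\|_\mu\le CL^{d/2}e^{jd/2}.$$
Hence $\sum_j\psi_j=\pi$, with $\|\psi_j\|_{\mathcal K}\le Ce^{-j\beta}$ and $\|\psi_j\|_\mu\le CL^{d/2}e^{jd/2}$.

Write $\omega=z-\alpha$ and consider the series $\sum_je^{-jb\omega}\psi_j$. Its $j$th term is at most $CL^{d/2}e^{j(b\alpha-\beta)}$ in $E_0$ throughout the strip, and in $E_1$ on the right edge. It is therefore a bridge when $\alpha<\alpha_\beta$, so
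$$\Lambda(\alpha)<\infty\qquad\text{for }\alpha<\alpha_\beta.\tag{6}$$

For a sharper bound, let $\alpha\le\alpha_\beta/4$, and let $\tilde\nu_z$ be the sum in (4) without its prefactor. The same estimates show that it is a bridge, and
$$\tilde\nu_z=\pi-\sum_{j\ge1}(1-e^{-jb\omega})^2\psi_j.$$
On the left edge, $|1-e^{-jb\omega}|\le jb|\omega|e^{jb\alpha}$. Since $2b\alpha\le\beta/2$, we obtain
$$\|\tilde\nu_{\mathrm iy}\|_{\mathcal K}\le1+C_1|\omega|^2\le e^{C_1(\alpha^2+y^2)}.$$
On the right edge, the $j$th coefficient is at most $3e^{-jb(1-\alpha)}$ in modulus, so $\|\tilde\nu_{1+\mathrm iy}\|_\mu\le C_2L^{d/2}$.

Set $C_3=C_1+\log(C_2L^{d/2})$. The prefactor in (4) has modulus $e^{C_1(\alpha^2-y^2)+C_3\alpha}$ on the left edge, and at most $e^{C_1-C_3+C_3\alpha}$ on the right edge. The bridge (4) thus has size at most $e^{2C_1\alpha^2+C_3\alpha}$. This proves
$$\log\Lambda(\alpha)\le\alpha\big(\tfrac d2\log L+C\big)\qquad\text{for }\alpha\le\alpha_\beta/4.\tag{7}$$

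### B.2 Lower Bounds on $\Lambda$

For a small constant $c>0$, both $\chi(cLa)$ and $1-c+c\chi(2a)$ are responses that equal one at the origin. The first has $L_2$ norm at most $CL^{-d/2}$. The second has $L_2$ norm at most $e^{-c'}$ for some $c'>0$. Proposition 7(a) gives
$$\log\Lambda(\alpha)\ge\alpha\max\big\{\tfrac d2\log L-C,\ c'\big\}\qquad\text{for all }\alpha.\tag{8}$$

To study levels near $\alpha_\beta$, take an integer $q\ge1$ and put
$$g_z(a)=\sum_{j=0}^{q-1}e^{j(bz-\beta)}\chi(e^ja).$$

On the left edge, $|g_z|\le C$. The derivatives of different terms are supported on annuli with disjoint interiors. With $\ell=\lceil\beta\rceil$, this gives $|\nabla^\ell g_z(a)|\le C|a|^{\beta-\ell}$. Integrating along a segment shows that $\nabla^{\ell-1}g_z$ is Hölder continuous with exponent $\beta-\ell+1$, uniformly in $q$ and $\operatorname{Im}z$. Taylor's theorem, applied to the real and imaginary parts, then gives $g_z\in CB$.

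On the right edge, $g_z$ is supported in the unit ball and satisfies $|g_z(a)|\le C\min\{|a|^{-d/2},e^{qd/2}\}$. Hence $\|g_z\|_2\le C\sqrt q$.

If $q(\beta-b\alpha)\le1$, then $\pi g_\alpha\ge q/e$. For any bridge of size $\lambda$, the three-lines theorem applied to $\nu_zg_z$ gives $q/e\le C\lambda q^{\alpha/2}$. Therefore
$$\Lambda(\alpha)\ge c\sqrt q\qquad\text{for }\alpha\ge\alpha_\beta-1/(bq).\tag{9}$$

### B.3 Completing the Proof

**Part (a).** Equation (7) gives $\alpha^*>0$. Equation (9), with $q$ large enough that $c\gamma\sqrt q\ge1$, gives $\alpha^*<\alpha_\beta$. The limit as $\gamma\to0$ follows from (6), and the limit as $\gamma\to1$ follows from (8).

**Part (b).** The bound on $D$ follows from (7) and (8). Equation (8) also gives $2\log(1/\gamma)/\alpha^*\ge d\log L-C$.

For the reverse inequality, take $\alpha=2\log(1/\gamma)/(d\log L+C')$. When $\gamma\ge1/2$ and $C'$ is large enough, this level is at most $\alpha_\beta/4$. Equation (7) then gives $\gamma\Lambda(\alpha)<1$, so $\alpha^*\ge\alpha$.

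**Part (c).** Constants may now also depend on $L$ and $\dot a_x$. By (3), the Taylor polynomials of responses are uniformly bounded on a ball of radius $1/L$, so their coefficients are uniformly bounded. Since $\beta>1$, the policy is differentiable in $\|\cdot\|_{\mathcal K}$, with $\dot\pi g=\dot a_x\cdot\nabla g(0)$.

Choose a bounded $\dot k$ on the unit ball that represents this functional on polynomials of degree less than $\beta$. Put $\dot\kappa_jg=h_j^{-1}\int\dot k(u)g(h_ju)\,du$ and $\dot\kappa_{-1}=0$. Then
$$\|\dot\kappa_j-\dot\pi\|_{\mathcal K}\le Ce^{-j(\beta-1)},\qquad\|\dot\kappa_j\|_\mu\le Ce^{j(1+d/2)}.$$
Thus $\sum_je^{-jb\omega}(\dot\kappa_j-\dot\kappa_{j-1})$ is a bridge to $\dot\pi$ whenever $\alpha<(\beta-1)/b$. Theorem 5 attains every exponent below the stated minimum.

The gradient lower bound in the proof of Theorem 3 uses only that some $\dot\pi_x\ne0$, so the exponent is at most $\alpha^*/2$. For the other bound, take the one-step block
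$$g(a)=ch^{\beta-1}(\dot a_x\cdot a)\,\chi(a/h).$$
It is a response for small $c$ and all $h\le1$. It satisfies $\|g\|_2\le Ch^b$ and $\dot\pi g=c|\dot a_x|^2h^{\beta-1}$. Apply Lemma 8 with $h$ a small multiple of $n^{-1/(2b)}$. This gives error of order at least $n^{-(\beta-1)/(2\beta+d)}$. ∎
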